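# Speed limits for modulus-based synchronous two-stage multisplitting iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound from below the local convergence factor of the modulus-based synchronous two-stage multisplitting methods of Bai and Zhang, at a nondegenerate solution of a linear complementarity problem with a symmetric $M$-matrix of order $n$. Let $1-\varepsilon$ be the local factor of the projected Jacobi method, and let $\varepsilon$ decay at least like a power of $n$. Suppose that the blocks do not overlap, the inner SOR parameter $\alpha$ stays in a compact subset of $(0,\infty)$, and the parameter matrix $\Omega$ lies between the diagonal $D$ and a fixed multiple of $D$. Then the factor is at least $1-(4+o(1))\varepsilon$, for all orderings, partitions and numbers of inner sweeps. The constant 4 is best possible. For naturally ordered five- and nine-point matrices, wide strips, $\Omega=D$ and $\nu$ inner sweeps, it can be replaced by $2-2\left(\frac{2-\alpha}{2+\alpha}\right)^\nu$. With one block and $\nu=2$, the method for these matrices converges globally for $\alpha\le2$ and attains the bound for $\alpha<2$. A version of the bound for narrow strips agrees with the optimal parameters and timing ratios published for the porous dam problem.

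**Keywords** Linear complementarity problem · Modulus method · Two-stage iteration · Successive relaxation · Lower bound

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0 .$$

Bai [1] solved it by applying matrix splittings to an equivalent modulus equation. Bai and Zhang gave a parallel version in [2] and added inner iterations in [3]. The result is the following *modulus-based synchronous two-stage multisplitting* (**MSTM**) method.

**Method 1.1** [3] For $k=1,\dots,\ell$, let $A=M_k-N_k$ and $M_k=F_k-G_k$ be splittings, let $\nu_k$ be positive integers, and let $E_k\ge0$ be diagonal matrices with sum $I$. Fix a positive diagonal matrix $\Omega$ and $\gamma>0$. Starting from $y^{(k,0)}=x^{(m)}$, solve

$$(\Omega+F_k)y^{(k,j+1)}=G_ky^{(k,j)}+N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q,\qquad 0\le j<\nu_k,$$

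and put $x^{(m+1)}=\sum_kE_ky^{(k,\nu_k)}$ and $z^{(m+1)}=(|x^{(m+1)}|+x^{(m+1)})/\gamma$.

Write $A=D-B$ with $D=\operatorname{diag}(A)$. In the *block MSTMAOR method*, the $E_k$ have entries 0 and 1,

$$M_k=D-E_kBE_k,\qquad F_k=(D-\beta L_k)/\alpha,$$

and $L_k$ is the strictly lower triangular part of $E_kBE_k$. These $M_k$ are the ones used in the experiments of [3]. The cases $\beta=\alpha$ and $\beta=\alpha=1$ are called MSTMSOR and MSTMGS.

For $H_+$-matrices and $\Omega\ge D$, convergence is proved in [3] for $H$-compatible splittings, and for the AOR variant when $0<\beta\le\alpha<1/\rho(D^{-1}|B|)$. Cvetković, Kostić and Šanca [6] removed the restriction $\beta\le\alpha$. For one-stage methods, Cvetković, Hadjidimos and Kostić [5] showed that $\Omega=D$ and Gauss–Seidel are the best choices in the sense of majorants of the iteration. Such majorants give upper bounds, so they cannot tell how much overrelaxation can gain.

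It is suggested in [3] that tuning the relaxation parameters can improve convergence substantially. The porous dam experiment there points the other way. On fine grids the proved range ends near $\alpha=1$, the best value found is near $\alpha=2$, and yet this value saves at most about one ninth of the time.

In this paper we show that such a small gain is intrinsic. We measure the local rate by its ratio $\sigma$ to that of the projected Jacobi method. For symmetric $M$-matrices, and in the fine-mesh limit specified in Section 4, we obtain three results.

- For the block method with bounded SOR parameter and $D\le\Omega\le\omega D$, we have $\sigma\le4+o(1)$. This holds uniformly in the ordering, the partition and the $\nu_k$, and also for a band of AOR parameters. The constant 4 is sharp.
- For naturally ordered grid matrices, strips, $\Omega=D$ and a common number $\nu$ of inner sweeps, the constant is an explicit function of $\alpha$, $\nu$ and the strip width.
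- For these matrices and one block, the largest gain over two Gauss–Seidel sweeps that a fixed $\alpha$ and an even $\nu$ can give has supremum exactly $9/8$.

The closest earlier work known to us is Parter's asymptotic theory for linear elliptic difference equations [9], whose estimates have the same form as ours. Local Fourier analysis, applied to modulus-based smoothers in [4], would suggest our formula for wide strips. Here the iteration matrix is nonnormal, has entries of both signs, and depends on an unknown free boundary. We deal with this through a logarithmic eigenvalue bound of Kahan's type [7], which needs neither a limiting differential operator nor regularity of the free boundary. The global convergence proof uses the small-gain argument of Zames [11].

Section 2 collects notation and two lemmas, and Section 3 linearizes the method. The bounds and their sharpness are proved in Section 4. Section 5 compares them with the computations in [3], and Section 6 states what remains open.

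## 2 Notations and lemmas

Inequalities $\le$ between matrices are entrywise, and $\preceq$ is the order of Hermitian matrices. The norm $\|\cdot\|$ is Euclidean, $\rho(\cdot)$ is the spectral radius, and $e$ is the vector of ones. We put $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/(2\mathrm i)$. Standard facts on nonnegative matrices and $M$-matrices are taken from [10]. In particular, $M$-matrices are nonsingular.

The first lemma is a form of Kahan's argument [7].

**Lemma 2.1** *Every $Y\in\mathbb C^{n\times n}$ has an eigenvalue $\tau$ with*

$$\operatorname{Re}\tau\ge\lambda_{\max}(\operatorname{Re}Y)-\lceil\log_2n\rceil\,\|\operatorname{Im}Y\|.$$

*Proof* By Schur's theorem we may take $Y$ upper triangular. The diagonal of $\operatorname{Re}Y$ then consists of the real parts of the eigenvalues, and $(\operatorname{Re}Y)_{ij}=\mathrm i(\operatorname{Im}Y)_{ij}$ for $i<j$.

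Halve the index interval repeatedly. Each pair $i<j$ is separated in exactly one of $\lceil\log_2n\rceil$ rounds. The entries of $\operatorname{Re}Y$ belonging to one round form a block diagonal matrix with blocks $\begin{pmatrix}0&\mathrm iJ\\-\mathrm iJ^*&0\end{pmatrix}$, where $J$ is a submatrix of $\operatorname{Im}Y$. Its norm is at most $\|\operatorname{Im}Y\|$. Summing over the rounds proves the claim. □

**Lemma 2.2** *If $L$ is real and $\|L\|\le\frac12$, then $\|(I-2L)x\|^2$ and $\|(I-2L^T)x\|^2$ are both at most $2x^*(I-L-L^T)x$.*

*Proof* Expand the squares and use $4\|Lx\|^2\le\|x\|^2$ and $4\|L^Tx\|^2\le\|x\|^2$. □

## 3 The linearized MSTM iteration

Except in Proposition 4.1, $A$ is a symmetric $M$-matrix and we use the block method. The method is invariant under the scaling $A\mapsto D^{-1/2}AD^{-1/2}$, with $\Omega$, $q$ and $x$ scaled accordingly. We therefore take $D=I$, so that $B\ge0$ and $\|B\|<1$.

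Let $L_A$ be the strictly lower triangular part of $B$, and put $L=\sum_kL_k$ and $N=B-L-L^T$. Thus $N$ contains the couplings cut by the partition. Define

$$F=\Omega+\frac{I-\beta L}{\alpha},\qquad W=\Omega+I-L-L^T,\qquad T=I-F^{-1}W,$$

$$P=\sum_kE_kT^{\nu_k},\qquad X=\tfrac12W(I-P)^{-1}.$$

The matrices $F$, $W$ and $T$ commute with every $E_k$. Summing the inner iteration gives

$$x^{(m+1)}=x^{(m)}-(2X)^{-1}\left[(\Omega+A)x^{(m)}-(\Omega-A)|x^{(m)}|+\gamma q\right].\tag{1}$$

Let $(z_*,r_*)$ be the solution of the LCP. The bracket in (1) vanishes at $x_*=\frac\gamma2(z_*-\Omega^{-1}r_*)$; see [1]. When discussing local rates we always assume that $z_*\ne0$ and that the solution is *nondegenerate*, that is, $z_*+r_*>0$.

Let $\mathcal P$ be the support of $z_*$ and $\Pi$ the coordinate projection onto it. Near $x_*$ we have $|x|=(2\Pi-I)x$. Hence the error is multiplied in each step by exactly

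$$\mathcal L=I-X^{-1}K,\qquad K=A\Pi+\Omega(I-\Pi).\tag{2}$$

The local convergence factor is $\rho(\mathcal L)$.

Let $\varepsilon\in(0,1]$ be the smallest eigenvalue of the principal submatrix $A_{\mathcal{PP}}$. Let $v\ge0$ be a corresponding unit eigenvector, extended by zeros. The projected Jacobi method has local factor $\rho(B_{\mathcal{PP}})=1-\varepsilon$, so we define the *speed* by

$$\sigma=\frac{1-\rho(\mathcal L)}{\varepsilon}.$$

We assume that $I\le\Omega\le\omega I$ and that $(\alpha,\beta)$ lies in a compact subset $\Gamma$ of

$$\{(\alpha,\beta):\ \alpha>0,\ \beta\ge0,\ \alpha-2<\beta<\alpha+1\}.\tag{3}$$

The set (3) contains all SOR parameters. When $\rho(B)\ge\frac12$, it also contains the convergence range of [3]. The letter $c$ denotes positive constants depending only on $\Gamma$ and $\omega$.

**Lemma 3.1** *There are $\eta\in(0,1)$ and $\kappa\in(0,\frac14]$, depending only on $\Gamma$ and $\omega$, for which the following statements hold.*

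(i) *$\|F^{-1}\|\le2$, $\|T^j\|\le c\eta^j$, $\|X\|\le c$ and $\operatorname{Re}X\succeq\frac14I$.*

(ii) *$|\operatorname{Im}x^*Xx|\le c\,\varepsilon^{\kappa-1}x^*Ax$ for every complex $x$ supported on $\mathcal P$.*

*Proof* (i) Since $\|L+L^T\|\le\|B\|<1$, we have $I\preceq W\preceq(\omega+2)I$ and

$$F+F^T-W=\Omega-I+\frac2\alpha I+\Big(1-\frac\beta\alpha\Big)(L+L^T)\succeq\frac{2-|\alpha-\beta|}{\alpha}I .$$

In particular $\|F^{-1}\|\le2$. Also $\|F\|\le c$. The classical identity

$$W-T^TWT=(F^{-1}W)^T(F+F^T-W)(F^{-1}W)$$

now gives $\|T\|_W\le\eta<1$ in the norm induced by $W$. Hence $\|P\|_W\le\eta$, and $X$ exists and is bounded. For $x=(I-P)y$,

$$4\operatorname{Re}x^*Xx-x^*Wx=\|y\|_W^2-\|Py\|_W^2\ge0,$$

which proves the last assertion.

(ii) Let $\widehat E_i$ be the sum of those $E_k$ for which $\nu_k$ divides $i$. Then $X=\frac12W\sum_{i\ge0}\widehat E_iT^i$. Let $X_J$ be the part of this series with $i<J$. By (i), $\|X-X_J\|\le c\eta^J$.

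The Neumann series gives $|F^{-1}|\le\alpha((1+\alpha)I-\beta B)^{-1}$. Also $|W|\le(\omega+1)I+B$. Therefore $|X_J|\le f(B)$, where

$$f(\xi)=\frac{\omega+1+\xi}{2}\sum_{i<J}\Big(1+\frac{\alpha(\omega+1+\xi)}{1+\alpha-\beta\xi}\Big)^i .$$

This power series has nonnegative coefficients and radius of convergence greater than 1. Moreover $f(1),f'(1)\le c\Lambda^J$ for a constant $\Lambda>1$ depending only on $\Gamma$ and $\omega$.

Put $Y=f(B)$, which is symmetric and nonnegative. For a unit vector $x$ write $\bar x_ix_j=|x_i||x_j|\exp(\mathrm i\varphi_{ij})$. By $\sin^2\varphi\le2(1-\cos\varphi)$ and the Cauchy–Schwarz inequality,

$$|\operatorname{Im}x^*X_Jx|^2\le\Big(\sum_{i,j}Y_{ij}|x_i||x_j||\sin\varphi_{ij}|\Big)^2\le2\,(|x|^TY|x|)\,(|x|^TY|x|-x^*Yx).$$

Here $|x|^TY|x|\le f(1)$. Since $f(1)-f(\xi)\le f'(1)(1-\xi)$ on $[-1,1]$, we also have $f(1)-x^*Yx\le f'(1)\,x^*Ax$. Thus

$$|\operatorname{Im}x^*Xx|\le c\Lambda^J(x^*Ax)^{1/2}+c\eta^J .$$

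If $x$ is supported on $\mathcal P$, then $x^*Ax\ge\varepsilon$. The choice $J=\lceil\log(1/\varepsilon)/(4\log\Lambda)\rceil$ gives (ii) with $\kappa=\min\{\frac14,\frac{\log(1/\eta)}{4\log\Lambda}\}$. □

Now let $\beta=\alpha$, $\Omega=I$ and $\nu_k=\nu$ for all $k$. Then $X=X(L)$ depends only on $L$, $\alpha$ and $\nu$. The same formulas define $X(L)$ for every real $L$ with $\|L\|\le\frac12$, triangular or not. Lemma 3.1(i) remains valid, because $I\preceq W\preceq3I$ and $F+F^T-W=\frac2\alpha I$. In particular,

$$X(\tfrac12I)=\frac1sI,\qquad s=s(\alpha,\nu):=2-2\Big(\frac{2-\alpha}{2+\alpha}\Big)^{\nu}.\tag{4}$$

For $\nu=2$ we have $I-T^2=F^{-1}(2F-W)F^{-1}W$, so that

$$2X=FQ^{-1}F,\qquad Q:=2F-W=\frac2\alpha I+L^T-L.\tag{5}$$

**Lemma 3.2** *Let $\|L\|,\|L'\|\le\frac12$, and mark the matrices built from $L'$ by a prime. Put $Y_j=(I-T'^j)W'^{-1}X'$. Then $\|Y_j\|\le c$ and*

$$\|(X-X')x\|\le c\max_{0\le j\le\nu}\big(\|(L-L')Y_jx\|+\|(L-L')^TY_jx\|\big).$$

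*In particular,*

$$\|Xx-x/s\|\le c\big(\|(I-2L)x\|+\|(I-2L^T)x\|\big).\tag{6}$$

*Proof* The bound on $Y_j$ follows from Lemma 3.1(i). The vectors $y_j=(I-T^j)W^{-1}X'x$ satisfy $Fy_{j+1}=(F-W)y_j+X'x$. The vectors $y_j'=Y_jx$ satisfy the same recursion with $F'$ and $W'$. Hence $h_j=y_j-y'_j$ satisfies $h_0=0$ and

$$h_{j+1}=Th_j+F^{-1}\big[(L-L')y'_{j+1}+(L-L')^Ty'_j\big].$$

Since $2Xh_\nu=X'x-Xx$, Lemma 3.1(i) gives the estimate. For $L'=\frac12I$ the $Y_j$ are scalar matrices, which gives (6). □

## 4 Lower bounds and their sharpness

When the iteration matrix is nonnegative, a comparison argument of standard type (cf. [8]) already gives a lower bound. It allows overlap and needs no symmetry.

**Proposition 4.1** *Let $A$ be an $M$-matrix, $z_*>0$ and $\Omega\ge D$, and let all splittings in Method 1.1 be $H$-compatible. Then the local convergence factor is at least $\rho/(2-\rho)$, where $\rho=\rho(D^{-1}B)$.*

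*Proof* An $H$-compatible splitting of an $M$-matrix is an $M$-splitting. Thus $M_k$ and $F_k$ are $M$-matrices, and $N_k,G_k\ge0$. Since also $\Omega-A\ge0$, the local iteration matrix is nonnegative. It equals $I-CA$, where

$$C=2\sum_kE_k\big(I-((\Omega+F_k)^{-1}G_k)^{\nu_k}\big)(\Omega+M_k)^{-1}\le2(D+A)^{-1}.$$

Take $u\ge0$, $u\ne0$, with $Bu=\rho Du$. Then $CAu\le\frac{2(1-\rho)}{2-\rho}u$, so $(I-CA)u\ge\frac{\rho}{2-\rho}u$. □

For $\alpha>1$ this nonnegativity is lost, and the constant 2 implicit in Proposition 4.1 can be exceeded. The next theorem shows by how much.

**Theorem 4.2** *Let $A$ be a symmetric $M$-matrix and let $z_*\ne0$ be nondegenerate. Consider the block MSTMAOR method with $D\le\Omega\le\omega D$, $(\alpha,\beta)\in\Gamma$, any partition and any $\nu_1,\dots,\nu_\ell$. There are $c_0,\kappa>0$, depending only on $\Gamma$ and $\omega$, such that*

$$\sigma\le\frac1{v^TXv-\theta}\le\frac4{1-4\theta}\qquad\text{whenever}\qquad\theta:=c_0\,\varepsilon^\kappa\log_2(2n)<\tfrac14 .$$

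*Proof* Use the index 1 for $\mathcal P$ and 2 for its complement. Then

$$K^{-1}=\begin{pmatrix}A_{11}^{-1}&0\\ \Omega_{22}^{-1}B_{21}A_{11}^{-1}&\Omega_{22}^{-1}\end{pmatrix}.$$

Put $U=\operatorname{diag}(A_{11}^{1/2},\varepsilon^{1/4}I)$ and $Y=UK^{-1}XU^{-1}$. The blocks of $Y$ are

$$Y_{11}=A_{11}^{-1/2}X_{11}A_{11}^{-1/2},\qquad Y_{12}=\varepsilon^{-1/4}A_{11}^{-1/2}X_{12},$$

$$Y_{21}=\varepsilon^{1/4}\Omega_{22}^{-1}(B_{21}A_{11}^{-1}X_{11}+X_{21})A_{11}^{-1/2},\qquad Y_{22}=\Omega_{22}^{-1}(B_{21}A_{11}^{-1}X_{12}+X_{22}).$$

For $y$ supported on $\mathcal P$ we have $\|B_{21}y_1\|^2\le\|Ay\|^2\le2y^TAy$. Hence $\|B_{21}A_{11}^{-1/2}\|\le\sqrt2$. Together with $\|A_{11}^{-1/2}\|=\varepsilon^{-1/2}$ and $\|X\|\le c$, this bounds the norms of $Y_{12}$, $Y_{21}$ and $Y_{22}$ by $c\varepsilon^{-3/4}$.

Lemma 3.1(ii) gives $\|\operatorname{Im}Y_{11}\|\le c\varepsilon^{\kappa-1}$. As $\kappa\le\frac14$, it follows that $\|\operatorname{Im}Y\|\le c\varepsilon^{\kappa-1}$. On the other hand,

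$$\lambda_{\max}(\operatorname{Re}Y)\ge v^TYv=v^TXv/\varepsilon,$$

and $v^TXv\ge\frac14$ by Lemma 3.1(i).

By Lemma 2.1, $K^{-1}X$ has an eigenvalue $\tau$ with $\operatorname{Re}\tau\ge(v^TXv-\theta)/\varepsilon>0$. By (2), $1-1/\tau$ is an eigenvalue of $\mathcal L$. Therefore

$$\rho(\mathcal L)\ge1-\frac1{|\tau|}\ge1-\frac{\varepsilon}{v^TXv-\theta}.\qquad\square$$

We call a sequence of problems *fine* if $n\to\infty$ and $\varepsilon\le n^{-\delta}$ for a fixed $\delta>0$. On a fine sequence $\theta\to0$, so $\sigma\le4+o(1)$.

For example, take a five- or nine-point Laplacian of mesh size $h$ on a fixed rectangle. If $\mathcal P$ contains the grid points of a fixed disc, then $\varepsilon=O(h^2)$ and the sequence is fine. The rate of the method is then $O(h^2)$, however many inner sweeps are made. Optimal SOR on the five-point system $A_{\mathcal{PP}}$, by contrast, has rate of order $h$ [10].

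**Example 4.1** (The constant 4 is sharp) Fix $\alpha>0$ and $n>1+\alpha/2$. For $0<\rho<1$ let

$$B=\frac{\rho}{n-1}(ee^T-I),\qquad q=-Ae,$$

and take $\ell=\nu_1=1$, $\beta=\alpha$ and $\Omega=I$. Then $z_*=e$, $\varepsilon=1-\rho$, $v=e/\sqrt n$ and $X=F/2$.

Consider first the limiting matrices at $\rho=1$. There

$$X+X^T-A=\tfrac1\alpha I+\tfrac12B\succ0,\qquad v^TXv=\frac{\alpha+2}{4\alpha}.$$

If $(1-\lambda)Xx=Ax$ with $x\ne0$ and $\lambda\ne1$, then $x^*Ax>0$. So $\operatorname{Re}\frac1{1-\lambda}>\frac12$, which means $|\lambda|<1$. The eigenvalue 1 of $I-X^{-1}A$ is algebraically simple, because $\ker A$ is spanned by $v$ and $v^TXv\ne0$.

Hence, for $\rho$ close to 1, the dominant eigenvalue $\lambda$ of $\mathcal L$ is real and has an eigenvector $x$ tending to $v$. From $(1-\lambda)v^TXx=\varepsilon v^Tx$ we obtain

$$\sigma\to\frac{4\alpha}{\alpha+2}\qquad(\rho\to1).$$

This limit is arbitrarily close to 4 for large $\alpha$.

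We make two remarks on the hypotheses. First, some restriction on $\beta$ is necessary. For $\beta=2\alpha$, $\ell=\nu_1=1$, $\Omega=I$ and $z_*>0$, formula (2) is classical SOR with parameter $2\alpha/(1+\alpha)$. On consistently ordered matrices its speed tends to $2\alpha$ as $\varepsilon\to0$, by Young's formula [10].

Second, a cumulative form of the bound needs no condition on $n$ or on the size of the SOR parameter. Since $v^TK=\varepsilon v^T$, the condition $\rho(\mathcal L)<1$ implies

$$\sum_{m\ge0}\|\mathcal L^mv\|\ge v^TK^{-1}Xv=\frac{v^TXv}{\varepsilon}\ge\frac1{4\varepsilon}.$$

We now evaluate $v^TXv$ for grid problems. Let $Z_p$ be the lower shift matrix of order $p$, and put $H=I_{n_2}\otimes Z_{n_1}$ and $V=Z_{n_2}\otimes I_{n_1}$. By a *grid matrix* we mean $A=I-L_A-L_A^T$ with

$$L_A=b_1H+b_2V+b_3V(H+H^T),\qquad b_1,b_2>0,\quad b_3\ge0,\quad b_1+b_2+2b_3=\tfrac12,$$

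where the $b_i$ are fixed. The naturally ordered five-point Laplacian has $(b_1,b_2,b_3)=(\frac14,\frac14,0)$, and the compact nine-point Laplacian has $(\frac15,\frac15,\frac1{20})$. Every grid matrix satisfies $\|L_A\|\le\frac12$. A *strip* of width $w$ consists of $w$ consecutive grid lines.

**Theorem 4.3** *Consider the block MSTMSOR method with $\Omega=D$, $\nu_k=\nu$ and $\alpha$ in a compact subset of $(0,\infty)$, on a fine sequence of problems.*

(i) *If $\|L_A\|\le\frac12$ and $v^TNv\to0$, then $\sigma\le s(\alpha,\nu)+o(1)$. The hypotheses hold for grid matrices partitioned into strips whose smallest width tends to infinity.*

(ii) *For grid matrices partitioned into strips of a fixed width $w$, we have $\sigma\le s_w(\alpha,\nu)+o(1)$, where*

$$s_w(\alpha,\nu)=\frac{w}{e^TX(b_1I_w+bZ_w)\,e},\qquad b=b_2+2b_3 .$$

*Proof* By Theorem 4.2 it suffices to find the limiting value of $v^TXv$.

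We first prove (i). By Lemma 2.2, both $(I-2L_A)v$ and $(I-2L_A^T)v$ have norm $O(\sqrt\varepsilon)$. Put $L_c=L_A-L$. Since $0\le L_c\le L_A$ and $v\ge0$,

$$\|L_cv\|^2\le(L_cv)^TL_Av=\tfrac14v^TNv+O(\sqrt\varepsilon)\to0 .$$

The same argument applies to $L_c^Tv$. Thus (6) gives $v^TXv=1/s+o(1)$.

A grid matrix is a nonnegative combination of the positive semidefinite matrices $2I-Z-Z^T$ with $Z=H,V,VH,VH^T$. Lemma 2.2, applied to $H/2$ and $V/2$, therefore gives

$$\|(I-Z)v\|=O(\sqrt\varepsilon)\qquad\text{for }Z=H,\ H^T,\ V,\ V^T.\tag{7}$$

Let $\mathcal I$ be the union of the first lines of the strips, and let $J$ be at most the smallest width. The translates of $\mathcal I$ by $0,\dots,J-1$ lines are disjoint, so $v$ has norm at most $J^{-1/2}$ on one of them. By (7), its norm on $\mathcal I$ is at most $J^{-1/2}+O(J\sqrt\varepsilon)$. All nonzero rows of $L_c$ belong to $\mathcal I$. Letting $J$ tend to infinity slowly gives $v^TNv=2v^TL_cv\to0$.

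We turn to (ii). Put $V_w=I_\ell\otimes Z_w\otimes I_{n_1}$ and $L'=b_1I+bV_w$. Then

$$L-L'=b_1(H-I)+b_3V_w\big((H-I)+(H^T-I)\big).$$

The matrices $Y_j$ of Lemma 3.2 commute with $H$ and $H^T$, and so do $V_w$ and $V_w^T$. Hence that lemma and (7) give $\|(X-X')v\|=O(\sqrt\varepsilon)$.

Form $\bar v$ from $v$ by copying the first line of each strip to its other lines. By (7), $\|v-\bar v\|=O(\sqrt\varepsilon)$. Since $X'=I_\ell\otimes X(b_1I_w+bZ_w)\otimes I_{n_1}$, we have $\bar v^TX'\bar v=\|\bar v\|^2/s_w$. Thus $v^TXv=1/s_w+o(1)$. □

For even $\nu$ we have $s(\alpha,\nu)\le2$, with equality only at $\alpha=2$. The next theorem shows that the bound is attained with one block and two sweeps. It also proves convergence at $\alpha=2$, about twice the limit allowed by [3] on fine grids.

**Theorem 4.4** *Let $A$ be a symmetric $M$-matrix with $D=I$ and $\|L_A\|\le\frac12$. Consider MSTMSOR with $\ell=1$, $\nu=2$ and $\Omega=I$.*

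(i) *If $0<\alpha\le2$, the method converges to the solution for every $q$ and every $x^{(0)}$.*

(ii) *If $0<\alpha<2$ is fixed, then on every fine sequence*

$$\sigma\to s(\alpha,2)=\frac{16\alpha}{(2+\alpha)^2}.$$

*Proof* Put $a=2/\alpha\ge1$ and $S=L^T-L$, so that $Q=aI+S$ and $W=I+A$. By (5) and $F=(W+Q)/2$,

$$\Delta:=2X-W=\tfrac14(WQ^{-1}W-2W+Q)=\tfrac14(W-Q)Q^{-1}(W-Q).$$

For a complex unit vector $x$ write

$$d=x^*Ax,\qquad p=\|Ax\|^2,\qquad k=\|Sx\|^2,\qquad\zeta=x^*\Delta x .$$

Since $A+S=I-2L$ and $A-S=I-2L^T$, Lemma 2.2 and the parallelogram law give $p+k\le2d$.

We have $W-Q=A-(a-1)I-S$ and $\|Q^{-1}\|\le1/a$. Hence

$$4|\zeta|\le\frac{\|(W-Q)x\|^2+\|(W-Q)^Tx\|^2}{2a}=\frac{(a-1)^2-2(a-1)d+p+k}{a}.$$

Next, $R:=\operatorname{Re}Q^{-1}=(aI+S^TS/a)^{-1}$ is positive definite. Apply $y^*Ry\ge2\operatorname{Re}y^*u-u^*R^{-1}u$ with $y=Wx$ and $u=x/a$. This gives

$$4\operatorname{Re}\zeta\ge\frac{1+2d}{a}-\frac k{a^3}-2(1+d)+a=\frac{(a-1)^2-2(a-1)d}{a}-\frac k{a^3}.$$

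Subtracting the two estimates and using $a\ge1$, we find

$$|\zeta|-\operatorname{Re}\zeta\le\frac{p+2k}4\le d-\frac p4 .$$

Define $\Phi(\lambda)=2(\lambda-1)X+W=2\lambda X-\Delta$. Since $2\operatorname{Re}x^*Xx=1+d+\operatorname{Re}\zeta$, it follows that

$$|x^*\Phi(\lambda)x|\ge1+\tfrac14\|Ax\|^2-2\|X\|\max\{0,1-|\lambda|\}.\tag{8}$$

We first prove (i). Put $y^{(m)}=x^{(m)}-x_*$ and $u^{(m)}=|x^{(m)}|-|x_*|$, so that $\|u^{(m)}\|\le\|y^{(m)}\|$. By (1),

$$y^{(m+1)}=\mathcal Gy^{(m)}+(2X)^{-1}Bu^{(m)},\qquad\mathcal G=I-(2X)^{-1}W .$$

By (8), $\Phi(\lambda)=2X(\lambda I-\mathcal G)$ is invertible for $|\lambda|\ge1$, with $\|\Phi(\lambda)^{-1}\|\le1$. Hence $\rho(\mathcal G)<1$, and the transfer function $\Phi(\lambda)^{-1}B$ from $u$ to $y$ has norm at most $\|B\|$ on the unit circle. Parseval's identity and causality give, for every $m_0$,

$$\Big(\sum_{m\le m_0}\|y^{(m)}\|^2\Big)^{1/2}\le\Big(\sum_{m\ge0}\|\mathcal G^my^{(0)}\|^2\Big)^{1/2}+\|B\|\Big(\sum_{m\le m_0}\|y^{(m)}\|^2\Big)^{1/2}.$$

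As $\|B\|<1$, the errors are square summable, and (i) follows.

Now we prove (ii). Theorem 4.3(i) gives $\sigma\le s+o(1)$. Since $s<2$, in proving the reverse inequality we may assume $\rho(\mathcal L)\ge1-2\varepsilon$. Let $\mathcal Lx=\lambda x$ with $\|x\|=1$ and $|\lambda|=\rho(\mathcal L)$. By (2),

$$\Phi(\lambda)x=B(2\Pi-I)x.\tag{9}$$

The right side has norm less than 1. So (8) gives $|\lambda|<1$ and $\|Ax\|^2=O(\varepsilon)$. Thus $Wx$ and $Bx$ both equal $x+o(1)$. By Lemma 2.2 and (6), $Xx=x/s+o(1)$. Multiplying (9) by $x^*$ now yields

$$\lambda=1-s\|(I-\Pi)x\|^2+o(1).$$

Because $|\lambda|\to1$ and $0<s<2$, this forces $(I-\Pi)x\to0$ and $\lambda\to1$.

Finally, multiply $(1-\lambda)Xx=Kx$ by $(\Pi x)^*$. We obtain

$$(1-\lambda)\big(1/s+o(1)\big)=\mu,\qquad\mu:=(\Pi x)^*A\,\Pi x\ge(1-o(1))\varepsilon .$$

Here $\mu$ is real and tends to zero. Hence $|\lambda|=1-(s+o(1))\mu$, and $\sigma\ge s-o(1)$. □

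**Corollary 4.5** *On a fine sequence of grid matrices with $\ell=1$ and $\Omega=D$, MSTMGS with two inner sweeps has speed tending to $16/9$. For every fixed $\alpha>0$ and every even $\nu$, MSTMSOR is at most $9/8+o(1)$ times as fast. For $\nu=2$ and $\alpha<2$ the limiting ratio is $9\alpha/(2+\alpha)^2$, which tends to $9/8$ as $\alpha\uparrow2$.*

*Proof* Combine Theorem 4.3(i), Theorem 4.4(ii) and (4). □

## 5 Comparison with numerical results

In this section we compare Theorem 4.3 with the porous dam experiment in [3, Example 5.2], which uses $\Omega=D$ and $\nu=2$. We have made no new runs, and the comparison is not part of any proof.

For $\nu=2$ the constant $s_w$ has a closed form. Put $a=2/\alpha$ and $t=(\alpha+2)/4$. Define $d_0=1$, $d_1=a$ and $d_j=ad_{j-1}+b^2d_{j-2}$. Let $e_1$ and $e_w$ be the first and last coordinate vectors. For $L=b_1I_w+bZ_w$, the matrices in (5) satisfy

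$$Fe=tQe+b\big((1-t)e_1+te_w\big),\qquad F^Te=tQ^Te+b\big(te_1+(1-t)e_w\big).$$

The two diagonal corner entries of $Q^{-1}$ equal $d_{w-1}/d_w$. Its upper right and lower left entries are $(-b)^{w-1}/d_w$ and $b^{w-1}/d_w$. Therefore

$$\frac2{s_w(\alpha,2)}=\frac{(\alpha+2)^2}{8\alpha}+\frac{2bt}{w}+\frac{b^2}{w\,d_w}\Big[2t(1-t)d_{w-1}+b^{w-1}\big((1-t)^2-(-1)^wt^2\big)\Big].\tag{10}$$

The stencil and the weighting matrices are not printed in [3]. We assume the compact nine-point stencil, for which $b=0.3$, and equal strips across the long side of the domain. On the $257\times385$ grid the nominal width is then $w=384/\ell$.

In Table 1, the predicted $\alpha$ maximizes $s_w(\alpha,2)$ among multiples of $0.1$. The predicted gain is $s_w(\alpha,2)/s_w(1,2)$ at that $\alpha$; for $\ell=1$ we use (4). The measured gain is the MSTMGS time divided by the MSTMSOR time in [3, Table 4].

**Table 1** Formula (10) and the measurements of [3] on the $257\times385$ grid

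| $\ell$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
|---|---|---|---|---|---|---|---|---|
| $w$ | – | 192 | 96 | 48 | 24 | 12 | 6 | 3 |
| Predicted $\alpha$ | 2.0 | 2.0 | 2.0 | 2.0 | 2.0 | 1.9 | 1.9 | 1.7 |
| Reported $\alpha$ | 2.0 | 2.0 | 2.0 | 2.0 | 2.0 | 1.9 | 1.9 | 1.7 |
| Predicted gain | 1.125 | 1.124 | 1.123 | 1.121 | 1.117 | 1.109 | 1.095 | 1.071 |
| Measured gain | 1.125 | 1.124 | 1.122 | 1.120 | 1.116 | 1.104 | 1.095 | 1.070 |

The gains agree to within $0.5\%$, with no fitted constant. With $w=96/\ell$ and $w=192/\ell$ on the two coarser grids, the predicted $\alpha$ agrees with all 21 entries of [3, Table 3]. Formula (10) thus accounts for the decrease of the optimal parameter as the number of processors grows.

## 6 Concluding remarks

For symmetric $M$-matrices on fine sequences, with $D\le\Omega\le\omega D$ and a bounded SOR parameter, the block MSTM method is asymptotically at most four times as fast per outer step as the projected Jacobi method. The constant cannot be lowered. For grid matrices with one block, $\Omega=D$ and an even number of sweeps, overrelaxation improves on two Gauss–Seidel sweeps by at most the factor $9/8$. A wider convergence range for $\alpha$ therefore cannot, within these hypotheses, change the order of the convergence rate.

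Several questions remain open. For $\ell>1$ we have proved only the bounds of Theorem 4.3, although Table 1 suggests that they are attained. Overlapping weights are covered only by Proposition 4.1, and SOR parameters that grow with $n$ only by the cumulative bound. We also do not know whether the factor $\log_2(2n)$ in Theorem 4.2 is necessary.
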